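# Exact Error Exponents for Clustering from Noisy Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must sort $n$ items of unequal hardness into hidden clusters, using a fixed budget of noisy yes/no answers. Ariu, Ok, Proutiere and Yun introduced this problem. They bounded its error exponent up to a constant factor when items and questions are selected uniformly, and proposed an adaptive algorithm without a guarantee. We determine the exponent in both settings. For every model we give an explicit quantity $\Lambda$ such that any algorithm, even one that knows the model up to the names of the items, misclassifies at least $ne^{-(1+o(1))\Lambda}$ items whenever this number exceeds one. We then give polynomial-time algorithms that know only the number of clusters and misclassify at most $ne^{-(1-o(1))\Lambda}+o(1)$ items on average. The adaptive algorithm uses four rounds. Sharp thresholds for exact recovery follow. When the hardness values are regularly distributed, the additive term disappears, and the adaptive exponent is the harmonic mean of the items' max-min divergences.

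## 1 Introduction

Crowdsourcing platforms label large collections by asking non-experts small questions, such as whether the bird in a photograph has a green head. The answers are noisy, and the noise is uneven. A sharp photograph may be settled by a few answers while a blurred one needs hundreds, and a question that separates two species may say nothing about a third. A platform with a limited budget has to discover these differences while it collects the answers.

Ariu, Ok, Proutiere and Yun [1] proposed a statistical model for this task. For uniform selection, their upper and lower bounds on the error exponent differ by a large constant factor. For adaptive selection, they proved a lower bound and observed large gains in experiments, but left open which error rate can be achieved. This paper gives the optimal exponent for both kinds of selection. We first recall the model and then state the results.

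### 1.1 Problem setting and feedback model

A set $\mathcal I$ of $n$ items is divided into $K\ge2$ hidden clusters $\mathcal I_1,\dots,\mathcal I_K$, and $\sigma(i)$ is the cluster of item $i$. Each of $T$ users receives a list of $w$ items and one of $L$ questions, and answers it for every item in the list. Answers are independent. For item $i$ and question $\ell$, the answer is positive with probability
$$q_{i\ell}=h_ip_{\sigma(i)\ell}+(1-h_i)(1-p_{\sigma(i)\ell}).$$
The matrix $p\in[0,1]^{K\times L}$ and the hardness parameters $h_i\in[1/2,1]$ are unknown. The budget per item is $B=Tw/n$. Under *uniform* selection, each (item, question) pair receives $\tau=\lfloor B/L\rfloor$ answers. Under *adaptive* selection, each list and question may depend on all earlier answers.

An algorithm outputs a partition $\mathcal S_1,\dots,\mathcal S_K$. The misclassified set is $\mathcal E=\bigcup_k\mathcal I_k\setminus\mathcal S_{\gamma(k)}$, where $\gamma$ is the lexicographically first permutation minimizing its size. We write $\varepsilon_i=\mathbb P(i\in\mathcal E)$ and $\varepsilon=\mathbb E|\mathcal E|/n$.

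Items are shown to the algorithm under uniformly random names. This changes nothing for an algorithm that treats names symmetrically, and it lets our lower bounds cover algorithms tailored to the model $\mathcal M=(\sigma,p,h)$.

**Illustrative example.** Take one question and two clusters of equal size, with $q_i=(1+m)/2$ in the first and $q_i=(1-m)/2$ in the second. For small $m$, the algorithm of [1] guarantees the exponent $B^{-1}\log(1/\varepsilon)\ge m^2/200-o(1)$. The lower bounds of [1] allow exponents up to about $2m^2$ (uniform) and $4m^2$ (adaptive). We will see that the optimal values are about $m^2/2$ and $2m^2$.

**Assumptions.** Let $\|\cdot\|$ be the $\ell_\infty$-norm, $|\cdot|$ the $\ell_1$-norm, and $r_k=2p_k-\mathbf 1$. We fix $K$, $L$ and positive constants $h_*,\rho_*,\eta,\alpha$, and consider the models satisfying:

- (A1) $2h_i-1\ge h_*$ for all $i$, and $\|cr_{k'}-r_k\|\ge\rho_*$ for all $k\ne k'$ and $c\ge0$;
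- (A2) $\eta\le p_{k\ell}\le1-\eta$ for all $k,\ell$;
- (A3) $|\mathcal I_k|\ge\alpha n$ for all $k$.

The first two are the assumptions of [1], and the third is used in the proof of its upper bound. By (A1), items in different clusters satisfy $\|q_i-q_j\|\ge\Delta:=h_*\rho_*/2$.

The letter $C$ denotes constants that depend only on the fixed parameters. Throughout, $n$ and $B$ are larger than such a constant. Limits are taken as $n,B\to\infty$, with no relation between the two.

Some statements use two further notions.

- A model is *regular* if, for a fixed $b>0$, every item $i$ has at least $bsn$ items $j$ with $\|q_j-q_i\|\le s$, whenever $1/(b\sqrt{\min(n,B)})\le s\le1$. This holds with high probability if the hardnesses in each cluster are drawn from a fixed law that is finitely supported, or is supported on an interval with a density bounded below.
- A *neighbor* of $\mathcal M$ is obtained by changing each $h_i$ by at most $1/B$, subject to (A1), and then replacing at most one item by a copy of another. Neighbors satisfy the assumptions with $\alpha/2$ in place of $\alpha$.

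Appendix A lists the notation.

### 1.2 Main contributions

Let $\mathrm{KL}$ be the Bernoulli Kullback–Leibler divergence. For $x\in[0,1]^L$ and $y\in\mathbb R_+^L$, define
$$d_y(x,q)=\sum_\ell y_\ell\,\mathrm{KL}(x_\ell,q_\ell),\qquad F_k(x,y)=\frac1n\sum_{j\notin\mathcal I_k}e^{-d_y(x,q_j)}.$$
Roughly, $F_k(x,y)$ is the fraction of items that lie outside cluster $k$ and would show the answer frequencies $x$ after $y_\ell$ answers to each question $\ell$. The two exponents are
$$\Lambda^U=-\log\max_{x\in[0,1]^L}\min_kF_k(x,\tau\mathbf 1),\tag{1}$$
$$\Lambda^A=-\log\min_{(y_i):\ \sum_i|y_i|\le nB}\ \max_iF_{\sigma(i)}(q_i,y_i).\tag{2}$$
Both are of order $B$. Below, $\Lambda$ means $\Lambda^U$ for uniform selection and $\Lambda^A$ for adaptive selection.

**Fundamental limits.** On every model, every algorithm misclassifies at least $ne^{-\Lambda-B^{3/4}}$ items with high probability, provided this number is at least one. For all budgets, it also has $\varepsilon\ge B^{-C}e^{-\Lambda}$ on some neighbor of the model (Theorems 1 and 2).

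**Algorithms.** On every model, we achieve
$$\mathbb E|\mathcal E|\le ne^{-(1-o(1))\Lambda}+o(1).$$
On regular models and their neighbors, we achieve $\varepsilon\le e^{-(1-o(1))\Lambda}$.

*(Uniform selection)* We also strengthen the item-wise guarantee of [1, Theorem 3] to
$$\varepsilon_i\le\exp\Big(-(1-o(1))\frac{(2h_i-1)^2\rho_*^2}{8}\,\frac{Tw}{Ln}\Big).$$
The constant there is $1/200$, and the condition $T=o(n^2)$ is no longer needed (Theorem 3).

*(Adaptive selection)* Our main result, Theorem 4, attains $\Lambda^A$ with four rounds and lists of any size $w=o(n)$, without ever exceeding the budget. On regular models, $\Lambda^A$ is asymptotically at most half the exponent in the lower bound of [1]. We also show that the additive $o(1)$ cannot be removed on general models (Proposition 2).

## 2 Related work

The closest work is [1], and we know of no later improvement of its bounds for heterogeneous items. Graf, Thuot and Verzelen [8] point out that its adaptive procedure has no analysis. They treat two groups of identical items and many questions at fixed confidence, with bounds that are tight up to logarithmic factors in some cases. Other work on active clustering [16, 17, 19] is also at fixed confidence and has no item hardness.

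For a single binary question, Khetan and Oh [13] showed, up to constant factors and in a minimax sense, that adaptivity replaces the worst task difficulty by a harmonic mean. Our formula for regular models is an exact counterpart with several clusters and questions, although their model also has heterogeneous workers. Exact exponents are known for non-adaptive crowdsourcing with homogeneous tasks [5] and, in the minimax sense, for degree-corrected block models [6]. Yun and Proutiere [20] obtained matching bounds for adaptive sampling in the stochastic block model, where nodes of one cluster are identical. As they do, we use a small part of the budget to learn an allocation. Here the allocation differs from item to item, and it depends on groups of items that may be far too small to be seen in that first phase.

Several ideas come from elsewhere. The max-min choice of questions is Chernoff's [3]. The sequence of a short pilot, a main stage and a rarely used long stage is Lorden's [14]; see also [18]. Comparing with an oracle that knows the parameters up to permutation is standard in compound decision theory [9, 10]. Our lower bounds make an item's early answers uninformative about its identity, in the spirit of the Simulator [15]. Our voting rule uses one part of the data as noisy labels for an independent part, as in co-training [2]. Normalizing the answer vectors to remove the hardness is due to [1], and we choose directions by farthest-point traversal [7].

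## 3 Information-theoretical limits

We use Hoeffding's inequality and the following bounds, valid when $X$ is hypergeometric or a sum of independent Bernoulli variables [11]:
$$\mathbb P(X\le\mu/2)\le e^{-\mu/8}\ \text{ if }\mathbb EX\ge\mu,\qquad \mathbb P(X\ge2\mu)\le e^{-\mu/3}\ \text{ if }\mathbb EX\le\mu.$$
Three lemmas serve both selection strategies. They are proved in Appendix B.

**Lemma 1.** *There is a constant $C_0\ge2$ such that the following hold.*

*(a) $|\log F_k(x,y)-\log F_k(x,y')|\le C|y-y'|$. For $q\in[\eta/2,1-\eta/2]^L$, moving $x$ or $q$ by a distance $s$ within this cube changes $d_y(x,q)$ by at most $Cs|y|$.*

*(b) $\Lambda^U,\Lambda^A\in[B/C,CB]$, and (2) has a minimizer $y^*$ with $|y_i^*|\le C_0B$ for all $i$.*

*(c) If $\sum_i|y_i|\le nB$, then at least $n/(C_0B)$ items satisfy both $|y_i|\le C_0B$ and $F_{\sigma(i)}(q_i,y_i)\ge e^{-\Lambda^A-C_0}$.*

*(d) Rounding each $h_i$ up to the grid $\{1,1-1/B,1-2/B,\dots\}$ changes $\Lambda^U$ and $\Lambda^A$ by at most $C$. The rounded model $\mathcal M_0$ has at most $KB$ classes of identical items.*

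We draw the answers in advance, as one infinite sequence for each (item, question) pair. Let $Y_j\in\mathbb N^L$ count the answers that the algorithm reads for item $j$. The *$y$-prefix* of $j$ consists of its first $y_\ell$ answers to each question $\ell$.

Suppose that the law $P_j$ of this prefix satisfies $P_j\ge\beta_jQ$ for all $j$, where $Q$ is a probability law. We may then *mark* each item $j$ independently with probability $\beta_j$. We draw its prefix from $Q$ if it is marked, and from $(P_j-\beta_jQ)/(1-\beta_j)$ otherwise. Let $Z$ be the set of marked items and
$$U_a=\{j\in Z\cap\mathcal S_a:\ Y_j\le y\text{ coordinatewise}\}.$$
The algorithm cannot tell marked items apart without reading beyond their prefixes. The next lemma makes this precise.

**Lemma 2.** *Fix $a\in[K]$ and $J\subset\mathcal I$, and condition on a nonempty $Z$. For $u>0$, let $\mu=u|Z\cap J|/|Z|$. For every algorithm,*
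$$\mathbb P\big(|U_a|\ge u,\ |U_a\cap J|\le\mu/2\ \big|\ Z\big)\le e^{-\mu/8}.$$

Finally, let $\psi_i$ be the true cluster most represented among the *other* members of the output set containing $i$, with ties broken by index. Its definition does not use $\sigma(i)$.

**Lemma 3.** *Suppose that item $i$ belongs to a class of $N$ identical items of $\mathcal M$.*

*(a) $\mathbb P(\psi_i\ne\sigma(i))\le C(n/N)\,\varepsilon(\mathcal M)$.*

*(b) Let $\mathcal M'$ be obtained by moving $i$ to another cluster, with answer vector $q'$, and let $N'$ items of $\mathcal M'$ have this vector. Put $y=\mathbb E_{\mathcal M}Y_i$. If $|y|\le C_0B$ and $\varepsilon(\mathcal M)\le N/(nB^2)$, then*
$$\varepsilon(\mathcal M')\ge\frac{N'}{Cn}\,e^{-d_y(q_i,q')}.$$

We will also use the immediate inequality
$$|\mathcal E|\ge\min_k|\mathcal S_a\setminus\mathcal I_k|\qquad\text{for every }a.\tag{3}$$

### 3.1 Uniform selection strategy

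**Theorem 1.** *For every model $\mathcal M$ and every algorithm with uniform selection:*

*(i) if $t:=n\exp(-\Lambda^U-B^{3/4})\ge1$, then $\mathbb P(|\mathcal E|\ge t)\ge1-e^{-B}$;*

*(ii) some neighbor of $\mathcal M$ has $\varepsilon\ge B^{-C}e^{-\Lambda^U}$.*

*Proof.* The *signature* of an item is its vector of numbers of positive answers. With $N$ answers per question, the method of types [4, Theorem 11.1.4] gives
$$(N+1)^{-L}e^{-d_{N\mathbf1}(z/N,q_j)}\le\mathbb P(j\text{ has signature }z)\le e^{-d_{N\mathbf1}(z/N,q_j)}.\tag{4}$$
Let $x$ attain the maximum in (1), and put $z=\lfloor\tau x\rfloor$. Moving the first argument of $\mathrm{KL}(\cdot,q_{j\ell})$ by at most $1/\tau$ changes it by at most $C(\log\tau)/\tau$. Hence
$$\beta_j:=\mathbb P(j\text{ has signature }z)\ge B^{-C}e^{-d_{\tau\mathbf1}(x,q_j)}.\tag{5}$$

*(i)* Take $y=\tau\mathbf1$, and let $Q$ be uniform on the prefixes with signature $z$. Then $P_j\ge\beta_jQ$. By (1) and (5), $\mathbb E|Z\setminus\mathcal I_k|\ge\nu:=nB^{-C}e^{-\Lambda^U}$ for every $k$. Except with probability $Ke^{-\nu/8}$, all the sets $Z\setminus\mathcal I_k$ have size at least $\nu/2$.

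The sets $U_a$ partition $Z$, so one of them has size at least $|Z|/K$. Apply Lemma 2 with $u=|Z|/K$ to every $a$ and every $J=\mathcal I\setminus\mathcal I_k$. Except with further probability $K^2e^{-\nu/(16K)}$, that set has more than $\nu/(4K)$ items outside each $\mathcal I_k$. Then $|\mathcal E|\ge\nu/(4K)$ by (3). Since $\nu\ge B^2t\ge B^2$, the claim follows.

*(ii)* By Lemma 1(d), we may work with $\mathcal M_0$ and define $x,z$ for that model. Give a class $G$ with answer vector $q_G$ the weight $|G|e^{-d_{\tau\mathbf1}(x,q_G)}/n$. Let $G\subset\mathcal I_k$ be a heaviest class, and let $G'$ be a heaviest class outside $\mathcal I_k$. Both weights are at least $e^{-\Lambda^U}/(CB)$.

Obtain $\mathcal M_1$ by replacing some $i\in G$ with a copy of some $j\in G'$. Given that $i$ has signature $z$, the names and answers have the same law in both models. Let $\pi$ be the conditional probability that $\psi_i=k$. Lemma 3(a) gives
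$$C\varepsilon(\mathcal M_0)\ge\frac{|G|}n\beta_i(1-\pi),\qquad C\varepsilon(\mathcal M_1)\ge\frac{|G'|}n\beta_j\pi.$$
Add these inequalities and use (5). ∎

### 3.2 Adaptive selection strategy

**Theorem 2.** *For every model $\mathcal M$ and every adaptive algorithm:*

*(i) if $t:=n\exp(-\Lambda^A-B^{3/4})\ge1$, then $\mathbb P(|\mathcal E|\ge t)\ge1-e^{-B}$;*

*(ii) some neighbor of $\mathcal M$ has $\varepsilon\ge B^{-C}e^{-\Lambda^A}$.*

**The exponents on regular models.** Define
$$\kappa^U=\frac1L\min_{\sigma(i)\ne\sigma(j)}\min_x\max\{d_{\mathbf1}(x,q_i),d_{\mathbf1}(x,q_j)\},$$
$$D_i=\max_{\omega\ge0,\,|\omega|=1}\ \min_{j:\sigma(j)\ne\sigma(i)}d_\omega(q_i,q_j),\qquad\kappa^A=\Big(\frac1n\sum_i\frac1{D_i}\Big)^{-1}.$$
Here $L\kappa^U$ is the smallest Chernoff information between items of different clusters. The following proposition is proved in Appendix C.

**Proposition 1.** *If $\mathcal M$ is regular, then $\Lambda^U=B(\kappa^U+o(1))$ and $\Lambda^A=B(\kappa^A+o(1))$. Its neighbors are regular and have the same $\kappa^U$ and $\kappa^A$ up to $o(1)$.*

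We can now compare with [1, Theorem 2]. We read the allocations there as arbitrary nonnegative vectors with $\sum_i|y_i|=n$, as their meaning requires. For any such allocation, the exponent of that theorem is at least
$$\min_{\sigma(i)\ne\sigma(j)}\big(d_{y_i}(q_i,q_j)+d_{y_j}(q_j,q_i)\big).$$
Take $y_i=(\kappa^A/D_i)\omega_i$, where $\omega_i$ attains $D_i$. Each of the two terms is then at least $\kappa^A$. So that exponent is at least $2\kappa^A$, whereas Theorem 2 gives $\kappa^A$.

*Proof of Theorem 2.* For (i), we first show that every run leaves many similar items under-sampled in the same way. We then show that items of other clusters hide among them.

*Step 1. An under-sampled group.* Cut the range of hardnesses to divide each cluster into groups whose answer vectors are within $B^{-L-4}$ of one another. There are $N\le K\lceil B^{L+4}\rceil$ nonempty groups. For a group $G$, let $k_G$ be its cluster, let $x_G$ be the vector of one member, and put
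$$u_G=B^{-L-2}(|G|+n/N).$$
Call $(G,y)$ *weak* if $y\in\mathbb N^L$, $|y|\le C_0B$ and $F_{k_G}(x_G,y)\ge e^{-\Lambda^A-C_0-1}$. Let $A(G,y,a)$ be the event that at least $2u_G$ items $i\in G\cap\mathcal S_a$ have $Y_i=y$.

In every run, $\sum_i|Y_i|\le nB$. By Lemma 1(a,c), at least $n/(C_0B)$ items $i$ lie in a group $G$ for which $(G,Y_i)$ is weak. On the other hand,
$$\sum_{(G,y)\text{ weak}}\ \sum_a2u_G\le4K(C_0B+1)^LB^{-L-2}n<\frac n{C_0B}.$$
So $A(G,y,a)$ occurs for some weak $(G,y)$ and some $a$. There are at most $B^C$ such triples, and it suffices to prove for each of them that
$$\mathbb P\big(A(G,y,a),\ |\mathcal E|<t\big)\le3e^{-B^2/8}.\tag{6}$$

*Step 2. Marking.* Fix a triple, and write $k=k_G$ and $x=x_G$. Let $P$ be the law of a $y$-prefix with answer vector $x$. Let $\mathcal T$ be the set of prefixes whose number of positive answers to each question $\ell$ is within $B^{2/3}$ of $y_\ell x_\ell$. Hoeffding's inequality gives $P(\mathcal T^c)\le2Le^{-2B^{1/3}/C_0}$. Put $Q=P(\cdot\mid\mathcal T)$. We have $P_j\ge\beta_jQ$ with the following choices.

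- For $j\in G$, we have $P_j\ge(1-B^{-L-4}/\eta)^{|y|}P$. We can take $\beta_j=1-B^{-L-2}/2$.
- For $j\notin\mathcal I_k$, we have $\log(P/P_j)\le d_y(x,q_j)+CB^{2/3}$ on $\mathcal T$. After enlarging $C$, we can take $\beta_j=\exp(-d_y(x,q_j)-CB^{2/3})$.
- For the remaining items, we take $\beta_j=0$.

Then $\mathbb E|G\setminus Z|\le u_G/2$. Since $(G,y)$ is weak, $\mathbb E|Z\setminus\mathcal I_k|\ge\nu:=ne^{-\Lambda^A-CB^{2/3}}$. Except with probability $e^{-u_G/6}+e^{-\nu/8}$,
$$|G\setminus Z|\le u_G\qquad\text{and}\qquad|Z\setminus\mathcal I_k|\ge\nu/2.\tag{7}$$

*Step 3. Counting errors.* If (7) and $A(G,y,a)$ hold, then $U_a$ contains at least $u_G$ items of $\mathcal I_k$. Apply Lemma 2 with $u=u_G$ and $J=\mathcal I\setminus\mathcal I_k$. Under (7), $\mu\ge\mu_0:=u_G\nu/(2n)$. So, except with further probability $e^{-\mu_0/8}$, the set $U_a$ also contains at least $\mu_0/2$ items outside $\mathcal I_k$. By (3), $|\mathcal E|\ge\min(u_G,\mu_0/2)$.

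Since $u_G\ge nB^{-C}$, each of $u_G$, $\nu$ and $\mu_0$ is at least $B^2t$. This proves (6), and hence (i).

*Step 4. Proof of (ii).* Work with $\mathcal M_0$, and assume $\varepsilon(\mathcal M_0)\le e^{-\Lambda^A}$, as otherwise we are done. Because names are random, $\mathbb EY_i$ takes a single value $y_G$ on each class $G$. By Lemma 1(c,d), some class $G\subset\mathcal I_k$ has $|G|\ge n/(CB^2)$, $|y_G|\le C_0B$ and $F_k(q_G,y_G)\ge e^{-\Lambda^A-C}$. Some class $G'$ outside $\mathcal I_k$ therefore satisfies
$$\frac{|G'|}n\,e^{-d_{y_G}(q_G,q_{G'})}\ge\frac{e^{-\Lambda^A}}{CB}.$$
Replace one item of $G$ by a copy of an item of $G'$. Lemma 3(b) applies, since $e^{-\Lambda^A}\le|G|/(nB^2)$, and gives the claim. ∎

## 4 Algorithms

Put $g=\min(B,n)$ for uniform selection and $g=\min(B,n/w)$ for adaptive selection. We assume $g\to\infty$ and set
$$\delta=1/\lceil g^{1/(L+10)}\rceil,\quad\theta=\delta^{L+4},\quad\tau_0=\lceil\delta B\rceil,\quad\tau_1=\lceil B/\delta^3\rceil,\quad\xi=e^{-\delta^3B}.$$
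Then $\delta\to0$ and $g\delta^{L+9}\to\infty$, and eventually $\xi\le e^{-\sqrt B}$. Divide $[0,1]^L$ into $\delta^{-L}$ cubic *cells* of side $\delta$, each identified with its center.

Both algorithms begin with the following pilot. If a step is undefined or the budget runs out, they return an arbitrary partition.

> **Pilot.**
> 1. For each item, compute the vector $\hat q_i$ of positive-answer frequencies from $\tau_0$ answers per question. Let $c_i$ be its cell.
> 2. Let $n_c=|\{i:c_i=c\}|$. Call $c$ *crowded* if $n_c>\theta n$.
> 3. Among the vectors $(2c-\mathbf1)/\|2c-\mathbf1\|_2$ with $c$ crowded, select $\hat v_1,\dots,\hat v_K$. The first is arbitrary, and each later one is as far as possible from the set already selected.
> 4. Define $\phi(x)=\arg\max_k\langle2x-\mathbf1,\hat v_k\rangle$.

Call a sample of item $i$ *accurate* if its frequency vector is within $\delta$ of $q_i$. A sample with at least $\tau_0$ answers per question is inaccurate with probability at most $2Le^{-2\delta^3B}\le\xi/2$. Among at most $n$ independent such samples,
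$$\mathbb P(\text{more than }\theta n/2\text{ are inaccurate})\le2^n\xi^{\theta n/2}\le e^{-B/\delta}.\tag{8}$$
By Lemma 1(b), probabilities of order $e^{-B/\delta}$ are negligible compared with $e^{-\Lambda}$.

Let $H_1$ be the event that at most $\theta n/2$ pilot samples are inaccurate. Put $v_k=r_k/\|r_k\|_2$. For $i\in\mathcal I_k$ and $k'\ne k$, (A1) gives
$$\Big\langle2q_i-\mathbf1,\frac{v_k-v_{k'}}{\|v_k-v_{k'}\|_2}\Big\rangle=\frac{2h_i-1}2\,\|r_k\|_2\,\|v_k-v_{k'}\|_2\ge\frac{(2h_i-1)\rho_*}2.\tag{9}$$
The next lemma is proved in Appendix B.

**Lemma 4.** *On $H_1$, more than half of the items in each crowded cell have an accurate pilot. After renumbering the $\hat v_k$, we have $\|\hat v_k-v_k\|_2\le C\delta$ for all $k$, and $\phi(x)=\sigma(i)$ whenever $\|x-q_i\|\le3\delta$.*

We use this numbering in the proofs. The number of wrong labels is always an upper bound on $|\mathcal E|$. When it is below $\alpha n/2$, the permutation $\gamma$ is the identity, so $\mathcal E$ is exactly the set of wrongly labeled items.

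### 4.1 Uniform selection strategy

> **Algorithm 1.** Run the pilot on the first $\tau_0$ answers per pair. Let $\tilde q_i$ be the frequency vector of all answers for item $i$. Apply one of three rules.
>
> (a) *Vote.* Put items in the same bin if their last $\tau-\tau_0$ answers per question have the same signature. Give every item in a bin the most frequent value of $\phi(\hat q_j)$ in that bin.
>
> (b) *Nearest cell.* Give $i$ the label $\phi(c)$, where $c$ is the crowded cell minimizing $d_{\mathbf1}(\tilde q_i,c)$.
>
> (c) *Nearest direction.* Give $i$ the label $\phi(\tilde q_i)$.

**Theorem 3.** *The three rules satisfy, respectively:*

*(a) on every model, $\mathbb E|\mathcal E|\le ne^{-\Lambda^U+C\delta B}+o(1)$;*

*(b) on every regular model, $\varepsilon\le e^{-B\kappa^U+C\delta B}$;*

*(c) on every model and for every item, $\varepsilon_i\le\exp\big(-(2h_i-1)^2\rho_*^2B/(8L)+C\delta B\big)$.*

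Rule (a) matches Theorem 1(i), and rule (b) matches Theorem 1(ii). These two rules may sacrifice individual items to lower the total error. The item-wise lower bound of [1], which requires $\varepsilon_i\to0$ for every item, therefore need not apply to them. Rule (c) protects every item.

*Proof.* *(a)* Condition on the bins, which are independent of the pilot. Consider a bin with $m$ items, of which $f$ lie outside its most represented cluster. If $f\ge m/4$, the bin contributes at most $4f$ errors. If $f<m/4$ and fewer than $m/4$ of its pilots are inaccurate, then on $H_1$ more than half of its votes go to that cluster, and it contributes $f$ errors. The remaining case has probability at most $2^m\xi^{m/4}$. Its expected contribution is at most $m2^m\xi^{m/4}\le(4\xi^{1/4})^m\le4\xi^{1/4}$.

Let $\tau'=\tau-\tau_0$. For the bin with signature $z$, (4) and Lemma 1(a) give
$$\mathbb Ef\le n\min_kF_k(z/\tau',\tau'\mathbf1)\le ne^{-\Lambda^U+C\tau_0}.$$
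There are at most $(B+1)^L\le e^{\delta B}$ bins, and $(B+1)^L\xi^{1/4}\to0$. Summing over the bins and adding $n\mathbb P(H_1^c)$ proves (a).

*(b)* Work on $H_1$. At least $b\delta n$ items lie within $\delta$ of $q_i$, and at least half of them have accurate pilots. These occupy at most $6^L$ cells, so some crowded cell lies within $3\delta$ of $q_i$. Conversely, each crowded cell $c$ lies within $2\delta$ of some $q_j$ with $\sigma(j)=\phi(c)$.

If $i$ is wrongly labeled, then some $j$ in another cluster therefore satisfies $d_{\mathbf1}(\tilde q_i,q_j)\le d_{\mathbf1}(\tilde q_i,q_i)+C\delta$. This forces $d_{\mathbf1}(\tilde q_i,q_i)\ge L\kappa^U-C\delta$. By (4), that event has probability at most $(\tau+1)^Le^{-\tau(L\kappa^U-C\delta)}$.

*(c)* By (8) and Lemma 4, except with probability $2e^{-B/\delta}$, the event $H_1$ holds and at most $\theta n/2$ labels are wrong. In that case, $i\in\mathcal E\cap\mathcal I_k$ implies $\langle2\tilde q_i-\mathbf1,v\rangle\le C\delta$ for the unit vector $v$ along some $v_k-v_{k'}$. This inner product is a sum of independent terms whose squared ranges add up to $4/\tau$. By (9) and Hoeffding's inequality,
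$$\varepsilon_i\le K\exp\Big(-\frac\tau2\Big(\frac{(2h_i-1)\rho_*}2-C\delta\Big)^2\Big)+2e^{-B/\delta}.\qquad∎$$

### 4.2 Adaptive selection strategy

The pilot alone cannot estimate (2). A small group of atypical items may determine $F_k$, and inaccurate pilots may greatly outnumber that group. We therefore measure again, at length, every item outside the crowded cells. These items are few, so this costs little. Almost all of the budget then goes to confirming that the other items lie where the pilot placed them.

> **Algorithm 2.** Each round uses fresh answers. A *long sample* consists of $\tau_1$ answers per question, and its frequency vector is $\check q_i$.
>
> *Round 1.* Run the pilot. Call $i$ *common* if $c_i$ is crowded, and *rare* otherwise.
>
> *Round 2.* Take a long sample of each rare item and label the item $\phi(\check q_i)$. Let $x_j$ be the cell of $\check q_j$ if $j$ is rare, and let $x_j=c_j$ if $j$ is common. For crowded $c$, define
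> $$\hat F(c,y)=\frac1n\sum_{j:\ \phi(x_j)\ne\phi(c)}e^{-d_y(c,x_j)}.$$
> Choose nonnegative vectors $\hat y_c$ that minimize $\max_c\hat F(c,y_c)$ within a factor of two, subject to
> $$\sum_{c\text{ crowded}}n_c|y_c|\le(1-\sqrt\delta)nB,\qquad|y_c|\le B/\sqrt\delta.$$
>
> *Round 3.* For each common item $i$, ask question $\ell$ exactly $\lceil\hat y_{c_i\ell}\rceil+\tau_0$ times. The item *passes* if the new frequency vector is within $3\delta$ of $c_i$. If it passes, label it $\phi(c_i)$.
>
> *Round 4.* Take a long sample of each common item that did not pass, and label the item $\phi(\check q_i)$.

The function $\log\hat F(c,\cdot)$ is convex, and the program has at most $L\delta^{-L}=O(n)$ variables. The algorithm thus runs in time polynomial in $n$ and $T$.

**Theorem 4.** *Let $w=o(n)$, and let $m_*=\min_i|\{j:\|q_j-q_i\|\le\delta\}|\ge1$. On every model, Algorithm 2 satisfies $\max_i\varepsilon_i\to0$ and*
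$$\mathbb E|\mathcal E|\le n\exp\big(-\Lambda^A+C\sqrt\delta\,B\big)+\exp\big(-m_*\delta^3B/4\big).\tag{10}$$
*The last term is always $o(1)$. If $m_*\ge\delta^{-4}$, and in particular on regular models, then $\varepsilon\le e^{-(1-o(1))\Lambda^A}$.*

*Proof.* We show that the budget suffices, that the chosen allocation is nearly optimal, and that $\hat F$ controls the number of wrong passes.

We analyze the procedure without the budget cutoff. Draw one long sample for every item in advance, whether or not it is used. Let $W$ be the number of inaccurate long samples. Then $\mathbb EW\le2Lne^{-2B/\delta}$, so the event $H_2=\{W\le ne^{-B/\delta}\}$ fails with probability at most $2Le^{-B/\delta}$.

Let $H_3$ be the event that at most $\theta n/2$ samples of Round 3 are inaccurate. Conditionally on the pilots and long samples, (8) applies to it. Hence $H=H_1\cap H_2\cap H_3$ fails with probability at most $Ce^{-B/\delta}$.

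*Step 1. The budget suffices on $H$.* There are at most $\delta^{-L}\theta n=\delta^4n$ rare items. A common item whose pilot and Round 3 sample are both accurate passes, so at most $\theta n$ items enter Round 4. The number of requested answers is thus at most
$$nL(2\tau_0+1)+(\delta^4+\theta)nL\tau_1+(1-\sqrt\delta)nB\le(1-\sqrt\delta+C\delta)nB.$$

These requests must be arranged into lists. Suppose that a round requests $N_i$ answers to a given question for item $i$, and let $S=\sum_iN_i$. Order the requests by item, and deal them cyclically to $\max(\lceil S/w\rceil,\max_iN_i)$ users. No user receives an item twice or receives more than $w$ items. Short lists are padded, and the extra answers are ignored.

Since $N_i\le\tau_1$, this uses at most $S+w\tau_1$ list positions. The total overhead is at most $4Lw\tau_1\le CnB/(g\delta^3)\le C\delta nB$. So at most $T$ users are needed, and the cutoff does not occur on $H$.

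*Step 2. The allocation is nearly optimal on $H_1\cap H_2$.* Let $c$ be crowded, let $i$ have an accurate pilot with $c_i=c$, and let $|y|\le C_0B$. We claim that
$$\hat F(c,y)\le2e^{C\delta B}F_{\sigma(i)}(q_i,y)+W/n.\tag{11}$$
Suppose first that $x_j$ comes from an accurate sample. Then $\|x_j-q_j\|\le2\delta$ and $\phi(x_j)=\sigma(j)$. Likewise, $\|c-q_i\|\le2\delta$ and $\phi(c)=\sigma(i)$. By Lemma 1(a), the term of $j$ in $\hat F$ is at most $e^{C\delta B}$ times its term in $F_{\sigma(i)}$.

Common items with inaccurate pilots at most double the sum. Indeed, all items of a crowded cell contribute equal terms, and more than half of them have accurate pilots. Rare items with inaccurate long samples contribute at most $W/n$. This proves (11).

Take $y^*$ from Lemma 1(b). In each crowded cell $c$, let $i(c)$ minimize $|y_i^*|$ among the items with accurate pilots. Then
$$\sum_cn_c|y^*_{i(c)}|\le nB+\theta nC_0B.$$
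So $y_c=(1-2\sqrt\delta)y^*_{i(c)}$ is feasible. By (11), Lemma 1(a) and the choice of $\hat y$,
$$\max_c\hat F(c,\hat y_c)\le e^{-\Lambda^A+C\sqrt\delta B}.\tag{12}$$

*Step 3. The probability of passing.* Condition on the pilots and long samples, and assume $H_1\cap H_2$. Let $j$ be common with $c_j=c$, and let $N$ be its vector of sample sizes in Round 3. Then $N\ge\hat y_c$ and $|N|\le CB/\sqrt\delta$. Also $c\in[\eta/2,1-\eta/2]^L$, by Lemma 4.

For any passing sequence of answers, the log-likelihood ratio of the vector $c$ to the vector $q_j$ is at least $d_N(c,q_j)-C\delta|N|$. Summing over these sequences gives
$$\mathbb P(j\text{ passes}\mid\text{pilots, long samples})\le e^{-d_{\hat y_c}(c,q_j)+C\sqrt\delta B}.\tag{13}$$

*Step 4. Almost every item is represented in $\hat F$.* Choose a maximal set of items whose vectors are pairwise more than $2\delta$ apart, and attach each item to a nearest chosen one. This yields at most $\delta^{-L}$ groups. Each has diameter at most $4\delta<\Delta$, so it lies in a single cluster. Each contains all items within $\delta$ of its chosen item, so it has at least $m_*$ members.

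Call an item *faithful* if both its pilot and its long sample are accurate. Items are unfaithful independently, each with probability at most $\xi$. Call a group *hidden* if more than half of its members are unfaithful. The expected number of items in hidden groups is at most
$$\sum_G|G|\,2^{|G|}\xi^{|G|/2}\le\delta^{-L}(4\sqrt\xi)^{m_*}\le e^{-m_*\delta^3B/4}.\tag{14}$$

Now let $c$ be crowded, and let $G$ be a group outside $\mathcal I_{\phi(c)}$ that is not hidden. Each faithful $j'\in G$ has $\phi(x_{j'})\ne\phi(c)$, so it appears in $\hat F(c,\cdot)$. It also satisfies $\|x_{j'}-q_j\|\le6\delta$ for all $j\in G$. Since $|\hat y_c|\le B/\sqrt\delta$,
$$\sum_{j\in G}e^{-d_{\hat y_c}(c,q_j)}\le2e^{C\sqrt\delta B}\sum_{j'\in G\text{ faithful}}e^{-d_{\hat y_c}(c,x_{j'})}.\tag{15}$$

*Step 5. Conclusion.* On $H$, at most $W\le ne^{-B/\delta}$ wrong labels come from long samples. Any other wrong label belongs to a common item $j$ that passes with $\phi(c_j)\ne\sigma(j)$. On $H_1\cap H_2$, by (13), (15) and (12), the conditional expected number of such items outside hidden groups is at most
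$$2e^{C\sqrt\delta B}\sum_{c\text{ crowded}}n\hat F(c,\hat y_c)\le2\delta^{-L}ne^{-\Lambda^A+C\sqrt\delta B}.$$
Adding (14), the bound on $W$, and $n\mathbb P(H^c)$ gives (10).

On $H$, only unfaithful items can be wrongly labeled, and there are at most $\theta n/2+W<\alpha n/2$ of them. Hence $\varepsilon_i\le\xi+\mathbb P(H^c)\to0$. Finally, if $m_*\ge\delta^{-4}$, the last term of (10) is at most $e^{-B/(4\delta)}\le e^{-\Lambda^A}$. A regular model has $m_*\ge b\delta n\ge\delta^{-4}$. ∎

The upper and lower bounds together locate the threshold for exact recovery.

**Corollary 1.** *Let $\Lambda=\Lambda^U$ for uniform selection, and $\Lambda=\Lambda^A$ for adaptive selection with $w=o(n)$. If $\liminf\Lambda/\log n>1$, then Algorithm 1(a), respectively Algorithm 2, has $\mathbb P(\mathcal E=\emptyset)\to1$. If $\limsup\Lambda/\log n<1$, then every algorithm has $\mathbb P(\mathcal E=\emptyset)\to0$. On regular models, the thresholds are*
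$$Tw=\frac{n\log n}{\kappa^U}\quad\text{(uniform)},\qquad Tw=\log n\sum_i\frac1{D_i}\quad\text{(adaptive)}.$$

*Proof.* Since $\Lambda=\Theta(B)$, all correction terms are $o(\Lambda)$. In the first case, $\mathbb E|\mathcal E|\to0$. In the second, $t\ge1$ eventually in Theorems 1(i) and 2(i). The formulas follow from Proposition 1. ∎

The last term of (10) cannot be dropped when $B/\log n\to\infty$, and it cannot be replaced by $e^{-cB}$ for any $c>0$. This follows from the next proposition, proved in Appendix D.

**Proposition 2.** *There is a sequence of models satisfying (A1)–(A3) on which $\mathbb E|\mathcal E|\ge e^{-o(B)}$ for every algorithm that achieves $\varepsilon\le e^{-(1-o(1))\Lambda^A}$ on regular models.*

## 5 Numerical illustration

We evaluate the exponents on two models. In the example of Section 1.1,
$$\kappa^U=-\tfrac12\log(1-m^2),\qquad\kappa^A=m\log\frac{1+m}{1-m}.$$
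For small $m$, adaptivity gains a factor of about four, although there is only one question and all items are equally hard. The gain comes from giving extra answers to the few items whose answers happen to be ambiguous.

Model 1 of [1] has $p_1=(0.01,0.99,0.5,0.5)$, $p_2=(0.99,0.01,0.5,0.5)$, and hardnesses uniform on $[0.55,1]$. As $n\to\infty$,
$$\kappa^U\to-\tfrac14\log(1-0.098^2)\approx0.0024,\qquad\kappa^A\to\Big(\frac1{0.441}\int_{0.549}^{0.99}\frac{dq}{\mathrm{KL}(q,0.451)}\Big)^{-1}\approx0.11.$$
The exponent guaranteed in [1] for this model is about $1.2\times10^{-5}$. For the same error rate, optimal adaptive selection asymptotically needs about 45 times fewer users than optimal uniform selection.

## 6 Conclusion

We have determined the optimal error exponent and the exact recovery threshold for clustering heterogeneous items from binary feedback, under both uniform and adaptive selection. Up to the threshold, knowing the model in advance does not improve the exponent, and four rounds are as good as full adaptivity. Beyond the threshold, the same exponents are optimal over the neighbors of any regular model, while a single atypical item can put the adaptive exponent out of reach.

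Our results are first-order, for fixed $K$ and $L$, and the tuning parameters were chosen for the proofs rather than for practical use. Second-order terms and growing numbers of clusters or questions remain open.

## A Table of notations

| Symbol | Meaning |
|---|---|
| $B$, $\tau$ | Answers per item; answers per pair under uniform selection |
| $q_i$, $\Delta$ | Answer vector of item $i$; separation between clusters |
| $Y_i$ | Numbers of answers read for item $i$ |
| $d_y$, $F_k$ | Weighted divergence; mass of look-alikes outside cluster $k$ |
| $\Lambda^U$, $\Lambda^A$ | Optimal exponents, defined in (1) and (2) |
| $\kappa^U$, $\kappa^A$ | Their values per answer on regular models |
| $\delta$, $\theta$ | Side of a cell; threshold for a crowded cell |
| $\tau_0$, $\tau_1$ | Lengths of the pilot and of a long sample |
| $\phi$ | Classifier computed by the pilot |

## B Proofs of Lemmas 1–4

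*Proof of Lemma 1.* (a) We have $\mathrm{KL}(x_\ell,q_{j\ell})\le\log(1/\eta)$. The relevant partial derivatives of $\mathrm{KL}$ are bounded in the stated ranges.

(b) Since $F_k(x,0)\ge\alpha$, part (a) gives $F_k(x,y)\ge\alpha e^{-C|y|}$. Every feasible allocation has an item with $|y_i|\le B$, so both upper bounds follow.

For any $x$, the items at distance less than $\Delta/2$ from $x$ lie in a single cluster $k$. Pinsker's inequality then gives $F_k(x,\tau\mathbf1)\le e^{-\tau\Delta^2/2}$, which bounds $\Lambda^U$ from below. It also gives
$$F_{\sigma(i)}(q_i,s\mathbf1)\le e^{-2s\Delta^2}.\tag{16}$$
Taking $s=B/L$ bounds $\Lambda^A$ from below. In a minimizer of (2), any $y_i$ with $|y_i|>L\Lambda^A/(2\Delta^2)$ can be replaced by $\Lambda^A\mathbf1/(2\Delta^2)$, again by (16).

(c) Let $t_i=\min\{|y|:F_{\sigma(i)}(q_i,y)\le e^{-\Lambda^A-1}\}$. By (b) and (16), $0<t_i\le C_0B-1$ for a suitable $C_0$. By the definition of $\Lambda^A$, $\sum_it_i>nB$. Put $J=\{i:|y_i|<t_i+1\}$. Then
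$$\sum_{i\notin J}(t_i+1)\le nB<\sum_it_i.$$
This rearranges to $n<\sum_{i\in J}(t_i+1)\le C_0B|J|$. For $i\in J$, shrinking $y_i$ by at most $1$ in $\ell_1$-norm brings its norm below $t_i$. By (a), $F_{\sigma(i)}(q_i,y_i)\ge e^{-\Lambda^A-1-C}$. Enlarge $C_0$ if necessary.

(d) Each $q_i$ moves by at most $1/B$. For allocations of size $O(B)$, the logarithms of the objectives in (1) and (2) change by at most $C$, by (a). By (b), such allocations suffice in both models. ∎

*Proof of Lemma 2.* In addition to $Z$, condition on:

- the algorithm's random seed;
- the names and all answers of the unmarked items;
- the prefix carried by each remaining name;
- the answers beyond the prefix of each marked item.

Marked prefixes are i.i.d. with law $Q$, so the bijection between the remaining names and $Z$ is still uniform.

Run the algorithm. Disclose the marked item behind a name when an answer beyond its prefix is first requested. After the algorithm stops, disclose the other names in a fixed order, leaving those placed in output set $a$ until last. Each next name is determined by the conditioning and the earlier disclosures. The disclosed items therefore form a uniformly random ordering of $Z$, and $U_a$ is a final segment of it.

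If $u>|Z|$, there is nothing to prove. Otherwise, $|U_a|\ge u$ implies that $U_a$ contains the last $\lceil u\rceil$ items. The number of these that lie in $J$ is hypergeometric with mean at least $\mu$. It is at most $\mu/2$ with probability at most $e^{-\mu/8}$. ∎

*Proof of Lemma 3.* (a) If $i\notin\mathcal E$ and $|\mathcal E|<\alpha n/4$, then $\psi_i=\sigma(i)$. Identical items have equal error probabilities, so $\varepsilon_i\le n\varepsilon/N$. Markov's inequality gives $\mathbb P(|\mathcal E|\ge\alpha n/4)\le4\varepsilon/\alpha$.

(b) Let $k$ be the cluster of $i$ in $\mathcal M$, and let $A=\{\psi_i=k\}$. This is the same event of the names, the seed and the history in both models. By (a), $\mathbb P_{\mathcal M}(A)\ge1-1/B$. The chain rule and data processing, as in [12, Lemma 1], give
$$d_y(q_i,q')\ge\mathrm{KL}\big(\mathbb P_{\mathcal M}(A),\mathbb P_{\mathcal M'}(A)\big)\ge(1-1/B)\log\frac1{\mathbb P_{\mathcal M'}(A)}-\log2.$$
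Since $d_y(q_i,q')\le CB$, we obtain $\mathbb P_{\mathcal M'}(A)\ge e^{-d_y(q_i,q')-C}$. Under $\mathcal M'$, the event $A$ implies that $\psi_i$ is wrong. Apply (a) to $\mathcal M'$. ∎

*Proof of Lemma 4.* A crowded cell has more than $\theta n$ items, and at most $\theta n/2$ of them have inaccurate pilots. Its center is thus within $2\delta$ of some $q_i$. Since $\|2q_i-\mathbf1\|\ge h_*\rho_*$, its normalized vector is within $C\delta$ of $v_{\sigma(i)}$.

Each cluster has at least $(\alpha-\theta)n>\delta^{-L}\theta n$ accurate pilots, so it contributes to a crowded cell in this way. The $v_k$ are pairwise at least $\rho_*/\sqrt L$ apart in Euclidean norm. Farthest-point selection therefore picks exactly one vector near each $v_k$. The statement about $\phi$ follows from (9), because the margin there is bounded below and all perturbations are $O(\delta)$. ∎

## C Proof of Proposition 1

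Take $s=1/(b\sqrt{\min(n,B)})$, which is eventually below $\Delta$. The items within $s$ of a given item lie in its cluster, and there are at least $bsn$ of them. For $|y|=O(B)$, Lemma 1(a) gives
$$0\le-\log F_k(x,y)-\min_{j\notin\mathcal I_k}d_y(x,q_j)\le Cs|y|+\log\frac1{bs}=o(B).$$

For $\Lambda^U$, it remains to observe that
$$\max_k\min_{j\notin\mathcal I_k}d_y(x,q_j)=\min_{\sigma(i)\ne\sigma(j)}\max\{d_y(x,q_i),d_y(x,q_j)\}.$$
Indeed, both sides equal the second smallest of the $K$ cluster-wise minima.

For $\Lambda^A$, optimizing the proportions within each $y_i$ leaves the problem of maximizing $\min_i|y_i|D_i$ subject to $\sum_i|y_i|\le nB$. Its value is $B\kappa^A$, attained at $|y_i|=B\kappa^A/D_i$. This allocation has size $O(B)$ per item, since $2\Delta^2/L\le D_i\le\log(1/\eta)$. So does $y^*$, and the approximation above applies to both.

A neighbor moves each retained vector by at most $1/B$ and removes at most one item, so it is regular with constant $b/4$. Each set $\{q_j:j\in\mathcal I_k\}$ moves by $o(1)$ in Hausdorff distance. Hence $\kappa^U$, and all but at most one of the $D_i$, change by $o(1)$. So does $\kappa^A$. ∎

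## D Proof of Proposition 2

Let $\mathcal M$ have two clusters of equal size, all $h_i=1$, $p_1=(0.9,0.55)$ and $p_2=(0.6,0.45)$. For $\{k,k'\}=\{1,2\}$, the items of cluster $k$ have divergence $D_{(k)}=\mathrm{KL}(p_{k1},p_{k'1})>0.2$. The second question has divergence below $0.03$ in either direction.

Let $y_k$ be the expected counts under $\mathcal M$ for an item of cluster $k$, so that $|y_1|+|y_2|\le2B$. The algorithm attains the exponent $\kappa^A$ on $\mathcal M$ and on the two regular models in which one item changes cluster. Lemma 3(b) then gives
$$B\kappa^A-o(B)\le d_{y_k}(p_k,p_{k'})\le D_{(k)}\big(|y_k|-y_{k2}/2\big).$$
Divide by $D_{(k)}$ and sum over $k$. Since $\kappa^A(1/D_{(1)}+1/D_{(2)})=2$, we get $y_{12}+y_{22}=o(B)$.

Obtain $\mathcal M'$ by moving one item from cluster 2 to cluster 1, with hardness $5/8$. Its answer vector is $q'=(0.6,0.5125)$, which agrees with $p_2$ on the first question. Hence $d_{y_2}(p_2,q')=o(B)$. Lemma 3(b) with $N'=1$ gives $\mathbb E_{\mathcal M'}|\mathcal E|\ge e^{-o(B)}$. ∎
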